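# Near-optimal oracle complexity for generalized equations in Hilbert space under global Aubin continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations are needed to bring the second-order Taylor method for $0\in f(x)+G(x)$ into its region of superquadratic convergence. The unknown lies in a Hilbert space, $f$ is Lipschitz, $\nabla^2f$ has an arbitrary concave modulus of continuity $\omega$, and $(f+G)^{-1}$ is globally Aubin continuous. Only evaluations of $f$ and its derivatives are counted. Let $K\ge1$ bound the product of the Lipschitz and Aubin constants, and let $R$ be the normalized initial residual, so that plain continuation takes $O(R)$ evaluations. We show that $O(R\exp(-c\sqrt{\log R}/K))$ evaluations suffice in every dimension. For $K$ above an absolute constant, we construct a closed-graph map $G$ on $\ell_2$ for which no deterministic algorithm does better, apart from the value of $c$ and a power of $\log R$. If $(f+G)^{-1}$ is also single-valued, then $O(R^{1-c/K^2})$ evaluations suffice.

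**AMS (MOS) Subject Classification Codes:** 47H04, 49J53, 65K10, 65Y20

**Key Words:** Generalized equations, Aubin continuity, strong regularity, $\omega$-condition, superquadratic method, continuation, oracle complexity.

## 1. Introduction

Many optimality and equilibrium conditions can be written as a generalized equation
$$0\in F(x):=f(x)+G(x).\tag{1.1}$$
In this paper $X$ is a Hilbert space, $Y$ is a Banach space, $f:X\to Y$ is twice Fréchet differentiable, and $G:X\to2^Y$ has closed graph. We call $\operatorname{dist}(0,F(x))$ the residual of $x$; it is infinite if $G(x)=\emptyset$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The second-order Taylor method for (1.1) is
$$0\in A(x_{k+1},x_k)+G(x_{k+1}),\tag{1.2}$$
where
$$A(x',x)=f(x)+\nabla f(x)(x'-x)+\tfrac12\nabla^2f(x)(x'-x)^2.\tag{1.3}$$
Under Aubin continuity, Geoffroy, Hilout and Piétrus [9] proved local cubic convergence when $\nabla^2f$ is Lipschitz. Geoffroy and Piétrus [10] treated the Hölder case, and a Halley-type variant is studied in [17]. Argyros and Hilout [2] obtained local convergence of order at least two with the relaxed condition
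$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(\|x-x'\|).\tag{1.4}$$

These theorems concern the last few iterations. From a distant starting point, most of the work goes into reaching the region where they apply. To measure this work, we assume (1.4) on $X$, together with the global Aubin property
$$\forall y,y'\in Y\quad\forall x\in F^{-1}(y)\quad\exists x'\in F^{-1}(y'):\qquad\|x'-x\|\le M\|y'-y\|,\tag{1.5}$$
and the Lipschitz condition
$$M\|f(x)-f(x')\|\le K\|x-x'\|.\tag{1.6}$$
Thus $K$ is a condition number. If the initial residual is less than $r$, define $\rho$, $R$ and $\varepsilon$ by
$$M\rho\,\omega(\rho)=1,\qquad R=\frac{Mr}{\rho},\qquad\varepsilon=\frac{\rho}{8M}.\tag{1.7}$$
The model (1.3) is reliable at distances of order $\rho$, and superquadratic convergence sets in once the residual is below $\varepsilon$. Plain continuation gets there in $O(R)$ steps.

Bounds linear in the initial residual are the standard ones. For equations with a Lipschitz, uniformly surjective derivative, see Nesterov [14] and Polyak and Tremba [16]. Continuation for variational inequalities is analyzed in [7]. Recently Yudin and Gasnikov [18] gave lower bounds for methods of Gauss–Newton type, including the global phase of a solvable system. Sharp higher-order results are known for contractions [11] and for monotone inclusions [12]. We assume neither structure.

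We prove three bounds on the number of evaluations needed to reach residual $\varepsilon$, when computations involving only $G$ are free.

- Under (1.4)–(1.6), with $\omega$ concave, $CR\exp(-c\sqrt{\log R}/K)$ evaluations suffice.
- For $K$ above an absolute constant and a suitable $G$ on $\ell_2$, every deterministic algorithm needs $\lfloor cR(\log R)^{-5}\exp(-C\sqrt{\log R}/K)\rfloor$ evaluations.
- If $F^{-1}$ is also single-valued, which is global strong regularity, then $CR^{1-c/K^2}$ evaluations suffice.

For fixed large $K$ and $R\to\infty$, the worst-case deterministic complexity under Aubin continuity is therefore
$$R\,\exp\Big(-\Theta\big(\sqrt{\log R}/K\big)\Big).$$
The modulus $\omega$ enters only through $\rho$. Uniqueness of solutions, which the local convergence order does not need, lowers the global cost by a power of $R$. The third bound applies to equations with $\|\nabla f(x)^{-1}\|\le M$ on $X$, by the Hadamard–Lévy theorem (see [15]). To our knowledge, no dimension-free bound sublinear in $R$ was known in either class. Our constants are large, and we make no claim about practical speed.

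The algorithm applies the classical secant predictor [1] on all scales. Its analysis uses the principle that a Lipschitz curve in Hilbert space cannot bend on every scale, familiar from Bourgain [4] and from Bates, Johnson, Lindenstrauss, Preiss and Schechtman [3]. The lower bound borrows the resisting oracle with hidden orthonormal directions [13, 5], smoothing by soft minima [8], and tree coordinates in the spirit of [4]. Its main new ingredient is Lemma 3.

Section 2 contains three lemmas and the assumptions. Section 3 states and proves the complexity bounds.

## 2. Background material and assumptions

The first lemma describes one Taylor step. Its proof is the contraction argument of Dontchev and Hager [6].

**Lemma 1.** *Assume (1.4) and (1.5), with $\omega$ nondecreasing and positive on $(0,\infty)$. Let $\operatorname{dist}(y,F(x))<\eta\le2\varepsilon$. Then there is $x'$ such that*
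$$y\in A(x',x)+G(x'),\qquad\|x'-x\|<2M\eta.$$
*Every such $x'$ satisfies $\operatorname{dist}(y,F(x'))<2M^2\eta^2\omega(2M\eta)\le\eta/2$.*

*Proof.* Put $Z=f-A(\cdot,x)$. For $t=\|u-x\|$ we have $\|\nabla Z(u)\|\le t\omega(t)$ and $\|Z(u)\|\le t^2\omega(t)/2$. Hence $Z$ is $1/(2M)$-Lipschitz on the ball of radius $2M\eta\le\rho/2$ about $x$.

Let $u_0=x$. By (1.5), choose $u_1\in F^{-1}(y)$ with $\|u_1-x\|<M\eta$. Then choose $u_{j+1}\in F^{-1}(y+Z(u_j))$ with $\|u_{j+1}-u_j\|\le\|u_j-u_{j-1}\|/2$. The limit $x'$ satisfies $\|x'-x\|<2M\eta$. Since the graph is closed, $y+Z(x')\in F(x')$, which is the required inclusion. The last assertion follows from the bound on $Z$ and (1.7). ⊠

**Lemma 2.** *Let $0<a\le7$ and $\Phi(v)=1/(a^2-\|v\|^2)$. For $v_1,v_2\in X$ of norm less than $a$,*
$$\frac{\Phi(v_1)+\Phi(v_2)}2-\Phi\Big(\frac{v_1+v_2}2\Big)\ge\min\Big\{\frac1{300},\ \frac{\|v_1-v_2\|^2\,\Phi(v_1)^2}{32}\Big\}.$$

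*Proof.* Put $m_i=1/\Phi(v_i)$, $m=(m_1+m_2)/2$ and $d=\|v_1-v_2\|/2$. By the parallelogram law, the left side equals
$$\frac{(m_2-m_1)^2}{2m_1m_2(m_1+m_2)}+\frac{d^2}{m(m+d^2)}.$$
If $m_2>3m_1$, the first term is at least $1/(6m_1)\ge1/294$. Otherwise $m\le2m_1$, and the second term is at least $\min\{1/98,\ d^2/(8m_1^2)\}$. ⊠

In the next lemma, $Q$ should be thought of as the set of times at which an algorithm has learned a new direction. Then $H_Q$ is the decrease of the residual available to it, and $\pi_Q$ is the path that realizes this decrease.

**Lemma 3.** *Let $n,L\ge1$ be integers, $T=2^L$ and $\sigma=(n^2+2L+2)^{1/2}$. To every $Q\subset\{0,\dots,T-1\}$ and $s\in\{0,\dots,T\}$ one can attach a number $H_Q(s)\ge0$ and a vector $\pi_Q(s)=(\pi_{Q,q}(s))_{q\in Q}\in\mathbb R^Q$ with the following properties.*

(a) *The function $\pi_{Q,q}$ depends only on $Q\cap[0,q]$ and vanishes for $s\le q$.*

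(b) *$\|\pi_Q(s+1)-\pi_Q(s)\|\le\sigma$ for $s<T$.*

(c) *$H_Q(s)\le6\cdot2^n\,\#Q$. If $Q\subset[0,s)$ and $s<T$, then $H_{Q\cup\{s\}}(s+1)=H_Q(s)+n$.*

(d) *If $Q\subset[0,s)$ and $P$ is an initial segment of $Q$, possibly empty, then*
$$H_Q(s)-H_P(s)\le75\Big(\sum_{q\in Q\setminus P}\pi_{Q,q}(s)^2\Big)^{1/2}.$$

*Proof.* A dyadic interval is a set $I=[i\ell,(i+1)\ell)\subset[0,T)$ with $i$ an integer and $\ell\in\{1,2,4,\dots,T\}$. Write
$$\widehat I=[i\ell,(i+3)\ell),\qquad I^+=[(i+2)\ell,(i+3)\ell).$$
If $I\subset U$, then $\widehat I\subset\widehat U$.

Let $1\le m\le n$. Call $I$ *$m$-dense* if $\#(Q\cap I)\ge2^{-m}|I|$. If $q\in Q\cap I$ and $\#(Q\cap I\cap[0,q])\ge2^{-m}|I|$, we say that the pair $(I,q)$ *generates* the interval $\widehat I\cap[q,\infty)$ at level $m$. Let $E_m(Q)$ be the union of the intervals generated at level $m$. Put
$$\Delta_{m,q}=E_m(Q\cap[0,q])\setminus E_m(Q\cap[0,q)).$$
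Let $\ell_q$ be the length of the largest dyadic interval in which $q$ is the first element of $Q$. Define
$$H_Q(s)=\sum_{m=1}^n|E_m(Q)\cap[0,s)|,$$
$$\pi_{Q,q}(s)=\Big(\min\{(s-q)_+,\ell_q\}^2+n\sum_{m=1}^n|\Delta_{m,q}\cap[0,s)|^2\Big)^{1/2}.$$

Property (a) is immediate. For (b), the sets $\Delta_{m,q}$ with a given $m$ are disjoint unions of unit intervals. Also, for each $\ell$, at most two elements $q$ satisfy $\ell_q=\ell$ and $s-\ell<q\le s$. The triangle inequality now bounds the squared increment of $\pi_Q$ by $n^2+2(L+1)$.

For (c), the maximal $m$-dense intervals have total length at most $2^m\#Q$, so $|E_m(Q)|\le3\cdot2^m\#Q$. Adding $s$ to $Q\subset[0,s)$ changes nothing before $s$, and it puts $[s,s+1)$ in every $E_m$.

We turn to (d). Call the elements of $Q\setminus P$ *new*, and assume there is at least one. Set
$$B_0=\max_{q\text{ new}}\min\{s-q,\ell_q\},\qquad B_m=\max_{q\text{ new}}|\Delta_{m,q}\cap[0,s)|.$$
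The sum of squares in (d) is at least $B_0^2+(B_1+\dots+B_n)^2$. Since $72^2+19^2<75^2$, it suffices to show
$$H_Q(s)-H_P(s)\le72B_0+19(B_1+\dots+B_n).\tag{2.1}$$

*Location of the new elements.* Let $a$ be the power of two with $B_0<a\le2B_0$. Suppose $q$ is new and $s-q>B_0$; then $a\le T$. Let $q'$ be the first element of $Q$ in the dyadic interval of length $a$ containing $q$. We have $\min\{s-q',\ell_{q'}\}>B_0$, so $q'\in P$. That interval therefore contains $\max P$. Hence all new elements lie in the union of $[s-a,s)$ and at most one dyadic interval of length $a$.

Call $I$ *early* if $\widehat I\subset[0,s)$. Let $\mathcal U$ consist of the early intervals that contain a new element and either have length at least $a$ or have a parent that is not early. This family has at most three members of each length. For lengths at least $a$, this follows from the preceding paragraph. For a length $\ell<a$, the right endpoint must lie in $(s-5\ell,s-2\ell]$. Every early interval containing a new element either belongs to $\mathcal U$ or lies in a member of $\mathcal U$ of length at most $a$.

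*Dense intervals.* Fix $m$, and let $U\in\mathcal U$ be $m$-dense. Let $q_U$ be the first element of $Q$ that generates an interval meeting $U^+$ at level $m$. It is no larger than the last element of $Q\cap U$.

A pair $(I,q_U)$ with $|I|\le|U|/2$ cannot reach $U^+$. So the relevant $I$ has length at least $|U|$, and the generated interval contains all of $U^+$. Thus $U^+\subset\Delta_{m,q_U}$. There are two possibilities.

- If $q_U$ is new, then $|U|\le B_m$.
- If $q_U\in P$, then every interval generated by a pair $(I,q)$ with $I\subset U$ and $q$ new already lies in $E_m(P)$.

*Summation.* We estimate the measure of $(E_m(Q)\setminus E_m(P))\cap[0,s)$. Consider the first new $q$, if any, that belongs to a generating pair $(I,q)$ with $I$ not early. It adds at most $B_m$ and covers $[q,s)$, so later elements add nothing. All remaining contributions come from early intervals.

Those lying in $m$-dense members of $\mathcal U$ add at most
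$$3\sum_{U\in\mathcal U,\ |U|\le B_m}|U|\le18B_m.$$
The others lie in members $U$ of length at most $a$ that are not $m$-dense. Such a $U$ adds at most $3\cdot2^m\#(Q\cap U)$, as in the proof of (c). Summed over the $m$ with $2^m\#(Q\cap U)<|U|$, this is at most $6|U|$. The total length of these $U$ is at most $6a\le12B_0$. This proves (2.1). ⊠

**Remark 4.** Write $[v]=(1+\|v\|^2)^{1/2}$. This function is $1$-Lipschitz, and its second and third derivatives are bounded by an absolute constant. The soft minimum
$$\operatorname{smin}_\beta(g_1,\dots,g_k)=-\beta^{-1}\log\sum_i e^{-\beta g_i}$$
lies between $\min g_i-\beta^{-1}\log k$ and $\min g_i$. Its gradient is a convex combination of the $\nabla g_i$. If $\beta,\kappa\ge1$ and the first three derivatives of all $g_i$ are bounded by $C\kappa$, direct differentiation bounds its $m$-th derivative by $C\beta^{m-1}\kappa^m$ for $m\le3$.

An *algorithm* knows $G$, $x_0$, $r$, $M$, $K$ and $\omega$. It learns about $f$ through *calls*: a call at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. All other operations are free, including the solution of (1.2). We use the following assumptions.

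- $(\mathcal H0)$ Condition (1.6) holds on $X$ with $K\ge1$, $\operatorname{dist}(0,F(x_0))<r$, and $R\ge2$.
- $(\mathcal H1)$ Condition (1.4) holds on $X$, where $\omega\not\equiv0$ is continuous, concave and nondecreasing, with $\omega(0)=0$.
- $(\mathcal H2)$ Condition (1.5) holds.
- $(\mathcal H2)^\star$ Condition (1.5) holds and $F^{-1}$ is single-valued.

## 3. Complexity analysis

Our main results are the following two theorems.

**Theorem 5.** *Under $(\mathcal H0)$–$(\mathcal H2)$, a deterministic algorithm finds a point of residual less than $\varepsilon$ with at most*
$$C\,R\,\exp\big(-c\sqrt{\log R}/K\big)\tag{3.1}$$
*calls. If $(\mathcal H2)^\star$ also holds, the bound can be replaced by*
$$C\,R^{\,1-c/K^2}.\tag{3.2}$$
*Restart the numbering at this point, and put $\eta_0=\varepsilon$ and $\eta_{k+1}=2M^2\eta_k^2\,\omega(2M\eta_k)$. Then (1.2) can always be solved with $\|x_{k+1}-x_k\|<2M\eta_k$. Every such sequence converges to a solution $x^*$ of (1.1), with $\|x_k-x^*\|\le4M\eta_k$.*

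**Theorem 6.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, let $\omega$ be as in $(\mathcal H1)$, and let $M,r>0$ be such that $R\ge2$. Then there are a closed-graph map $G:\ell_2\to2^{\mathbb R}$ and a point $x_0$ such that, for every deterministic algorithm making fewer than*
$$\Big\lfloor c\,R\,(\log R)^{-5}\exp\big(-C\sqrt{\log R}/K\big)\Big\rfloor\tag{3.3}$$
*calls, there is a $C^\infty$ function $f:\ell_2\to\mathbb R$ satisfying $(\mathcal H0)$–$(\mathcal H2)$ for which the output has residual at least $r/2$. This remains true if each call returns the derivatives of all orders.*

For Theorem 5 we rescale the norm of $Y$ so that $M=1$. Call a pair $(x,y)$ *admissible* if $\operatorname{dist}(y,F(x))<\varepsilon$. An *$(\ell,\Lambda,W)$-procedure* takes an admissible pair $(x,y)$ and a target $y'$ with $\|y'-y\|\le\ell$. Using at most $W$ calls, it returns $x'$ such that $(x',y')$ is admissible and $\|x'-x\|\le\Lambda\ell$.

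The first proposition lowers the cost per unit length by a fixed factor, at the price of a small increase in $\Lambda$.

**Proposition 7.** *Assume $(\mathcal H0)$–$(\mathcal H2)$ with $M=1$. Let $0<\gamma\le1$, $4\le\Lambda\le5$, $\ell\ge\varepsilon$ and $W\ge1$. From an $(\ell,\Lambda,W)$-procedure one can build a*
$$\big(\Pi\ell,\ \Lambda+\gamma,\ \tfrac{15}{16}\Pi W\big)\text{-procedure},$$
*where $\Pi$ depends only on $K$ and $\gamma$, and $200\le\Pi\le\exp(CK^2/\gamma)$.*

For Theorem 6 we need a function that can always be decreased using at most one new coordinate, but cannot be decreased much using few coordinates. A set of non-root vertices of a rooted tree is called *initial* if it contains all non-root ancestors of its elements.

**Proposition 8.** *Let $n,N\ge1$ be integers, and let $T=2^L$ be the least power of two with $T\ge16\cdot2^nN$. With $\sigma$ as in Lemma 3, put*
$$\kappa=600\,\sigma/n,\qquad\tau=\log\big((N+1)(T+1)\big),\qquad D=100(\kappa+\tau).$$
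*There are a finite rooted tree, with set $\mathcal W$ of non-root vertices, and a $C^\infty$ function $\varphi:\mathbb R^{\mathcal W}\to\mathbb R$ such that*
$$\varphi\le\kappa,\qquad\|\nabla\varphi\|\le\kappa,\qquad\|\nabla^m\varphi\|\le C\kappa^m\quad(m=2,3).$$
*Moreover, the following hold whenever $u$ is supported on an initial set $S$.*

(a) *If $\#S\le N$, then $\varphi(u)\ge-13\cdot2^nND$.*

(b) *If $\#S<N$, there is $u'$, supported on an initial set $S'\supset S$ with $\#S'\le\#S+1$, such that $\|u'-u\|\le2D$ and $\varphi(u')\le\varphi(u)-0.9D$.*

**Proof of Proposition 7.** Put
$$B=\lceil200/\gamma\rceil,\qquad J=\lceil2\cdot10^9K^2/\gamma\rceil,\qquad\Pi=2^JB.$$
For $0\le j\le J$ we define a routine $\mathcal A_j$ for targets with $\|y'-y\|\le2^jB\ell$. The routine $\mathcal A_0$ applies the given procedure $B$ times along the segment from $y$ to $y'$. For $j\ge1$, put $h=2^{j-1}B\ell$ and proceed as follows.

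1. Apply $\mathcal A_{j-1}$ with target $(y+y')/2$. Call the result $x_1$, and put $v_1=(x_1-x)/h$.

2. If $\|v_1\|\le\Lambda+\gamma/2$, put $\delta=(\Lambda+\gamma-\|v_1\|)/100$ and make a call at $\hat x=x_1+hv_1$. Test whether there are $\tilde x$ and $\tilde g\in G(\tilde x)$ such that
$$\|\tilde x-\hat x\|\le\delta h/K,\qquad\|f(\hat x)+\tilde g-y'\|\le2\delta h.\tag{3.4}$$

3. If the test succeeds, *jump*: make a call at $\tilde x$ and put $\tilde y=f(\tilde x)+\tilde g$. By (1.6), $\|\tilde y-y'\|\le3\delta h$. Starting from $(\tilde x,\tilde y)$, reach $y'$ by $\lceil3\delta h/\ell\rceil$ applications of the given procedure.

4. If the test fails or was not made, apply $\mathcal A_{j-1}$ from $(x_1,(y+y')/2)$ with target $y'$.

Let $x_2$ be the output, and put $v_2=(x_2-x_1)/h$. The pair $(x_2,y')$ is admissible. We have $\gamma/200\le\delta\le0.06$, so $\delta h\ge\ell\ge\varepsilon$. A jump therefore uses at most $4\delta h/\ell\le h/(4\ell)$ applications of the given procedure. It also satisfies
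$$\|v_2\|\le\|v_1\|+\delta+4\Lambda\delta\le\Lambda+\gamma.$$

An execution of $\mathcal A_J$ is described by a binary tree of dyadic subintervals of $[0,1]$. Its leaves are jumps and executions of $\mathcal A_0$, and the latter have depth $J$. The *velocity* of a node of depth $i$ is its displacement divided by $2^{J-i}B\ell$. The velocity of an inner node is the mean of the velocities of its children. Thus, if jumps cover a fraction $\theta$ of a node, its velocity has norm at most $\Lambda+\theta\gamma$. Applied to the root, this gives the required displacement bound.

Call a node *rich* if $\theta\ge1/4$. Consider an inner node that is not rich. Its second child is not a jump, and jumps cover less than half of its first child. Hence the test was made and failed.

At this node, admissibility gives $\tilde g\in G(x_2)$ with $\|f(x_2)+\tilde g-y'\|<\delta h$. If $\|x_2-\hat x\|\le\delta h/K$, then $(x_2,\tilde g)$ would satisfy (3.4). Consequently
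$$\|v_2-v_1\|>\delta/K.$$
Use Lemma 2 with $a=\Lambda+2\gamma$. Since $1/\Phi(v_1)\le14(100\delta+\gamma)\le4200\,\delta$, the mean of $\Phi$ over the two children exceeds its value at the node by at least $10^{-9}K^{-2}$.

Now descend from the root by fair coin tosses, and stop at the first rich node or leaf. At every node $0<\Phi\le1/\gamma$. The expected number of steps is therefore at most $10^9K^2/\gamma\le J/2$. With probability at least $1/2$ the descent stops before depth $J$, and then it stops at a rich node. Hence jumps cover at least $1/8$ of $[0,1]$.

Each jump saves at least three quarters of the cost allotted to its length. The extra calls in steps 2 and 3 number at most $2\cdot2^J\le\Pi W/100$. The total number of calls is at most
$$\Big(1-\frac3{32}+\frac1{100}\Big)\Pi W\le\frac{15}{16}\,\Pi W.\qquad\text{⊠}$$

**Proof of Proposition 8.** The vertices of the tree are the words
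$$w=((q_1,k_1),\dots,(q_m,k_m)),\qquad0\le q_1<\dots<q_m<T,\quad1\le k_i\le N,$$
with integer entries, ordered by the prefix relation. The root is the empty word. Write $|w|=m$, and let $H_w,\pi_w$ be the objects of Lemma 3 for $Q=\{q_1,\dots,q_m\}$. For $u\in\mathbb R^{\mathcal W}$, let $u^w\in\mathbb R^m$ list the coordinates of $u$ at the nonempty prefixes of $w$.

A *state* is a pair $(w,s)$, where $s\in\{0,\dots,T\}$ exceeds every $q_i$. Define
$$V_{w,s}=-\frac Dn\big(2H_w(s)-s\big)+\tau|w|,\qquad\mathcal E_{w,s}(u)=V_{w,s}+\kappa\Big[u^w-\frac D\sigma\,\pi_w(s)\Big],$$
$$\varphi(u)=-\log\sum_{(w,s)}e^{-\mathcal E_{w,s}(u)}.$$
The derivative bounds follow from Remark 4. The state $(\emptyset,0)$ gives $\varphi\le\kappa$.

Let $u$ be supported on an initial set $S$ with $\#S\le N$. Group the states $(w,s)$ according to $s$ and the longest prefix $p$ of $w$ in $S\cup\{\emptyset\}$. There are at most $e^\tau$ groups. Choose a group $(p,s)$ that carries at least the fraction $e^{-\tau}$ of the sum defining $\varphi(u)$.

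Put $d=\|u^p-(D/\sigma)\pi_p(s)\|$. For $w$ in the group, let $b_w$ be the norm of the last $|w|-|p|$ coordinates of $(D/\sigma)\pi_w(s)$. Lemma 3(a) and (d) give
$$\mathcal E_{w,s}(u)=V_{w,s}+\kappa\sqrt{1+d^2+b_w^2},\qquad V_{w,s}\ge V_{p,s}+\tau(|w|-|p|)-\frac{\kappa b_w}4.\tag{3.5}$$
Summing over all words that extend $p$, we also have
$$\sum_we^{-\tau(|w|-|p|)}\le(1+Ne^{-\tau})^T\le e.\tag{3.6}$$
So the group has weight at most $e^{1-V_{p,s}}$. By Lemma 3(c),
$$\varphi(u)\ge V_{p,s}-1-\tau\ge\frac Dn\,(s-12\cdot2^nN)-1-\tau.\tag{3.7}$$
This proves (a). Since $\varphi\le\kappa$, it also gives $s\le12\cdot2^nN+n<T$. For (b) we distinguish two cases.

*Case $d<D$.* As $\#S<N$, some child $p'=(p,(s,k))$ of $p$ is not in $S$. Define $u'$ by $(u')^{p'}=(D/\sigma)\pi_{p'}(s+1)$, leaving the other coordinates unchanged. Lemma 3(a) and (b) give $\|u'-u\|\le d+D\le2D$. By Lemma 3(c) and (3.7),
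$$\varphi(u')\le V_{p',s+1}+\kappa\le V_{p,s}-D+\tau+\kappa\le\varphi(u)-D+1+2\tau+\kappa\le\varphi(u)-0.9D.$$

*Case $d\ge D$.* Move $u^p$ a distance $D$ toward $(D/\sigma)\pi_p(s)$, and call the result $u'$. It is supported on $S$. For each $w$ in the group with $b_w\le3d$, the value $\mathcal E_{w,s}$ decreases by at least
$$\frac{\kappa Dd}{2\sqrt{1+d^2+b_w^2}}\ge\frac{\kappa D}7.$$
If $b_w>3d$, then (3.5) gives $\mathcal E_{w,s}(u)\ge\mathcal E_{p,s}(u)+\tau(|w|-|p|)$. By (3.6), the words with $b_w\le3d$, which include $p$, carry at least a quarter of the weight of the group. Hence
$$\varphi(u')\le\varphi(u)-\kappa D/7+\log4+\tau\le\varphi(u)-0.9D.\qquad\text{⊠}$$

**Proof of Theorem 5.** Lemma 1 with $\eta=2\varepsilon$ provides an $(\varepsilon,4,1)$-procedure. One call yields $y_0\in F(x_0)$ with $\|y_0\|<r=8R\varepsilon$.

Suppose Proposition 7 has been applied $n\ge0$ times with the same $\gamma$, and $\Pi^n\le R$. Use the resulting procedure along the segment from $y_0$ to $0$. We reach residual less than $\varepsilon$ with at most
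$$1+\lceil8R/\Pi^n\rceil\,(15/16)^n\,\Pi^n\le1+9R\,(15/16)^n$$
calls.

Under $(\mathcal H2)$, take $n=\lfloor c\sqrt{\log R}/K\rfloor$ and, if $n\ge1$, $\gamma=1/n$. Then $\Lambda$ stays in $[4,5]$, and $\Pi^n\le\exp(CK^2n^2)\le R$ when $c$ is small. This proves (3.1).

Under $(\mathcal H2)^\star$, any two admissible pairs satisfy $\|x'-x\|\le\|y'-y\|+2\varepsilon$. So every procedure with $\ell\ge\varepsilon$ is automatically a procedure with $\Lambda=4$. We may therefore take $\gamma=1$ and $n=\lfloor cK^{-2}\log R\rfloor$. This proves (3.2).

The assertions about (1.2) follow from Lemma 1 with $y=0$, the inequality $\eta_{k+1}\le\eta_k/2$, and the closedness of the graph. ⊠

**Proof of Theorem 6.** Fix $n,N\ge1$ and use the notation of Proposition 8. We first construct an instance with Aubin constant $16$, and rescale it at the end. Let $X=X_1\oplus X_2$, where both summands are copies of $\ell_2$. Treat the output as one more call. After padding, the algorithm makes exactly $N$ calls, at points $(p_k,\xi_k)\in X_1\oplus X_2$.

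*Step 1. Hiding coordinates.* Add an index $*$ to $\mathcal W$, and put $\varphi^*(u,u_*)=\varphi(u)-u_*$. Suppose that for $j\in\mathcal W\cup\{*\}$ we have times $k(j)\in\{1,\dots,N\}$ and orthonormal vectors $v_j\in X_1$ with
$$v_j\perp p_1,\dots,p_{k(j)}.\tag{3.8}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. With $\beta=1+\log N$, define for $p\in X_1$
$$\chi_k(p)=\chi\big(\operatorname{smin}_\beta([p-p_1],\dots,[p-p_k])\big),$$
$$Up=(\langle p,v_j\rangle)_j,\qquad\Theta(p)=\big(\chi_{k(j)}(p)\langle p,v_j\rangle\big)_j,\qquad\psi=\varphi^*\circ\Theta.$$
Near $p_i$, all coordinates of $\Theta$ with $k(j)\ge i$ vanish identically.

Given $p$, let $i$ be the least index with $[p-p_i]\le4$. If there is none, then $\Theta=U$ near $p$. Otherwise $\chi_k=1$ near $p$ for $k<i$, and (3.8) gives
$$\sum_{k(j)\ge i}\langle p,v_j\rangle^2\le\|p-p_i\|^2\le16.$$
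By Remark 4 and the product rule, $\|\Theta-U\|\le4$ and $\|\nabla^m\Theta\|\le C\beta^{m-1}$ for $m=1,2,3$. Since $\kappa,\beta\le D$, there is an absolute constant $C_1\ge1$ such that
$$|\psi-\varphi^*\circ U|\le4(\kappa+1),\qquad\|\nabla\psi\|\le C_1\kappa,\qquad\|\nabla^2\psi\|+\|\nabla^3\psi\|\le CD^3.\tag{3.9}$$

*Step 2. The map $G$.* Let $\mathcal Z\subset X_1$ be countable and dense, with $0\in\mathcal Z$. Consider all triples $\alpha=(z,z',i)$ with $z,z'\in\mathcal Z$, $\|z-z'\|\le3D$ and $i\in\mathbb N$. Choose in $X_2$ an orthonormal family consisting of one vector $e_z$ for each $z$ and two vectors $e_\alpha,e'_\alpha$ for each $\alpha$. The *arc* $\alpha$ is the polygon
$$(z,De_z)\to(z,De_\alpha)\to(z',De'_\alpha)\to(z',De_{z'}).$$
Its three sides have length at most $4D$. Different arcs meet only at endpoints. Let $\mathcal C$ be the union of all arcs.

Put $\Gamma=(3C_1\kappa+1)D$. Let $g:\mathcal C\to\mathbb R$ be affine on each side, with values $0,\Gamma,D/4,0$ at the four corners of each arc. Define
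$$G(x)=g(x)+[0,\infty)\quad(x\in\mathcal C),\qquad G(x)=\emptyset\quad(x\notin\mathcal C),\qquad x_0=(0,De_0).$$

To see that $G$ has closed graph, take a convergent sequence of points of $\mathcal C$. If a subsequence lies on one arc, use the compactness of that arc and the continuity of $g$ on it. Otherwise we may assume that the points lie on distinct arcs. Their components along the corresponding $e_\alpha,e'_\alpha$ then tend to zero. So the points approach the uniformly discrete set of endpoints. The limit is an endpoint, and the values of $g$ tend to its value there, which is $0$.

By (3.9), the function $\psi+g$ increases along the first side of each arc and decreases along the other two. On each side the rate is at least $1/16$ per unit length.

*Step 3. Opening an arc.* Let $\alpha=(z,z',i)$ satisfy
$$\psi(z')\le\psi(z)-3D/4.\tag{3.10}$$
Let $P_\alpha=[e_z,e_\alpha]\cup[e_\alpha,e'_\alpha]$. Choose a smooth cutoff $\zeta_\alpha(p,\xi)$ that equals $1$ on the first two sides of $\alpha$ and is supported where
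$$\|p-z\|\le4D,\qquad\operatorname{dist}(\xi/D,P_\alpha)\le1/10.$$
We can arrange $\|\nabla^m\zeta_\alpha\|\le CD^{-m}$ for $m\le3$. For this, multiply three fixed cutoffs: one in $\|p-z\|^2/D^2$, one in the coordinates of $\xi/D$ along $e_z,e_\alpha,e'_\alpha$, and one in the squared norm of the rest of $\xi/D$. Put
$$b_\alpha(p,\xi)=\frac{\zeta_\alpha(p,\xi)}D\Big(\langle\xi,e_\alpha\rangle\big(\psi(z)-\tfrac D4-\Gamma-\psi(p)\big)+\langle\xi,e'_\alpha\rangle\big(\psi(z')-\psi(p)\big)\Big).$$
This function vanishes on all other arcs and on the third side of $\alpha$. On $\alpha$, the sum $\psi+g+b_\alpha$ is affine on each side, with corner values
$$\psi(z),\qquad\psi(z)-D/4,\qquad\psi(z')+D/4,\qquad\psi(z').$$
It therefore decreases along the whole arc at rate at least $1/16$. We say that adding $b_\alpha$ *opens* $\alpha$.

We shall open exactly one arc $\alpha(z)$ starting from each $z$, and set
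$$f(p,\xi)=\tfrac34r_1+\psi(p)+\sum_{z\in\mathcal Z}b_{\alpha(z)}(p,\xi),\qquad r_1=(52\cdot2^nN+12C_1\kappa)D.$$
The sets $P_{\alpha(z)}$ are at mutual distance at least $1$, so the supports in this sum are uniformly separated. On each support, the two factors involving $\psi$ are bounded by $C\kappa D$. Thus $f$ is $C^\infty$ and
$$\|\nabla f\|\le C\kappa,\qquad\|\nabla^2f\|+\|\nabla^3f\|\le CD^3.\tag{3.11}$$

Say that a call $(p,\xi)$ *visits* $z$ if $\|\xi/D-e_z\|\le1/2$. A call visits at most one $z$. If it does not visit $z$, then it lies outside the support of $b_{(z,z',i)}$ for all large $i$. Indeed, for large $i$ the components of $\xi/D$ along $e_\alpha,e'_\alpha$ are at most $1/10$ in absolute value. Membership in the support would then imply $\|\xi/D-e_z\|\le1/10+\sqrt2/5<1/2$.

*Step 4. The adversary.* We maintain an initial set $S\subset\mathcal W$ of indices whose vectors have been chosen, starting with $S=\emptyset$. Each new $v_j$ is chosen orthogonal to all earlier ones, to all $p_k$ seen so far, and to all points $z,z'$ used so far.

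Suppose call $k$ visits a point $z$ from which no arc has been opened. At this moment $\#S<N$. Apply Proposition 8(b) to the vector $u$ with $u_j=\langle z,v_j\rangle$ on $S$ and zeros elsewhere. If $S'$ contains a new index $j$, set $k(j)=k$ and choose $v_j$, orthogonal to $z$ and $p_k$ as well. Replace $S$ by $S'$. Choose $z'\in\mathcal Z$ within distance $1$ of
$$z+\sum_{j\in S}(u'_j-u_j)v_j.$$
Then $\|z'-z\|\le3D$. Later vectors are orthogonal to $z$ and $z'$, so the values $\psi(z)$ and $\psi(z')$ are already determined. By (3.9),
$$\psi(z')\le\psi(z)-0.9D+9(\kappa+1),$$
which gives (3.10). Open an arc $(z,z',i)$, with $i$ so large that its support avoids all earlier calls. This is possible because none of them visited $z$.

If call $k$ visits no such $z$, we change nothing. In both cases the germ of $f$ at call $k$ is now determined, and we answer accordingly. Indeed, the germ of $\psi$ at $p_k$ involves only indices with $k(j)<k$, and the supports belonging to arcs opened later will avoid this call.

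After call $N$, choose the remaining vectors, including $v_*$, and give them the time $k(j)=N$. For each remaining $z$, take $z'\in\mathcal Z$ within distance $1$ of $z+Dv_*$. Then (3.9) again gives (3.10). Open an arc from $z$ to $z'$ whose support avoids all $N$ calls. The function $f$ is now completely defined, and it agrees with all answers.

*Step 5. Regularity and residuals.* From any point of $\mathcal C$ one can descend to an endpoint and then follow open arcs forever. Along this path, $f+g$ decreases continuously at rate at least $1/16$. Since $F^{-1}(y)=\{x\in\mathcal C:f(x)+g(x)\le y\}$, condition (1.5) holds with $M=16$.

At $x_0$ we have $f+g\le\frac34r_1+\kappa<r_1$. For each $k$, the vector $\Theta(p_k)$ is supported on the final set $S$, which has at most $N$ elements. Proposition 8(a) gives $\psi(p_k)\ge-13\cdot2^nND$. If call $k$ lies on an arc, open or not, then at that point
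$$f+g\ge\tfrac34r_1+\psi(p_k)-3C_1\kappa D\ge r_1/2.$$
Calls outside $\mathcal C$ have infinite residual. So the output has residual at least $r_1/2$.

*Step 6. Scaling and choice of parameters.* Put $\mu=r/r_1$ and $\nu=M\mu/16=R\rho/(16r_1)$. Replace $f$, $G$ and $x_0$ by $\mu f(\cdot/\nu)$, $\mu G(\cdot/\nu)$ and $\nu x_0$. The Aubin constant becomes $M$. The initial residual is less than $r$, and the output has residual at least $r/2$. By (3.11), $M\|\nabla f\|\le C\kappa$ and
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\frac{CD^3}{M\nu}\min\Big\{1,\frac{\|x-x'\|}\nu\Big\}.$$
Concavity and (1.7) give $\omega(t)\ge\min\{1,t/\rho\}/(M\rho)$. Hence (1.4) holds if $\nu\ge CD^3\rho$. Since $r_1\le C2^nND^2$, all assumptions hold provided that
$$C_2\kappa\le K\qquad\text{and}\qquad C_2\,2^nND^5\le R,\tag{3.12}$$
for a suitable absolute constant $C_2$.

Take $n=\lceil C_3\sqrt{\log R}/K\rceil$. For $1\le N\le R$ we have $L\le n+5+\log_2R$, and so
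$$\kappa\le600\Big(15+\frac{3\log R}{n^2}\Big)^{1/2}\le600\,(4+2K/C_3).$$
The first condition in (3.12) follows when $C_3$ and $K_0$ are large absolute constants. The same estimates give $D\le C\log R$. The second condition therefore holds when $N$ is the number (3.3), with $c$ small and $C$ large. If that number is zero, there is nothing to prove. Finally, $G$ and $x_0$ do not depend on the algorithm. ⊠

**Remark 9.** Suppose that, in place of $(\mathcal H1)$, the derivative $\nabla f$ is $L_1$-Lipschitz. Then the proof of Lemma 1 applies to the linearized model with $\omega\equiv L_1$. So (3.1) and (3.2) hold with $R=M^2L_1r$, using first derivatives only, and the final phase is quadratic. For fixed $K$ and large $R$, this improves the linear bounds of [14, 16].

Theorem 6 uses a specially constructed $G$. We have not proved it for $G\equiv\{0\}$, for normal cones, or for randomized algorithms. We also do not know whether the exponent in (3.2) is sharp.
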